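# A 3.3-Approximation Algorithm for the Multi-Level $p$-Median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric uncapacitated multi-level $p$-median problem, every client is routed through one facility of each of $k$ levels, facilities have opening costs, and at most $p$ top level facilities may be used. Edwards gave a $\approx 7.814$-approximation algorithm for this problem. We give a deterministic polynomial-time $3.3$-approximation algorithm, with $k$ and $p$ part of the input. The cost of its solution is at most $2.001$ times the facility cost plus $3.3$ times the service cost of any feasible solution. The algorithm rounds a linear program by pivoting on clients, and its analysis rests on one inequality for each pair of clients.

## 1 Introduction

A distribution network is usually built in tiers, and the number of plants in its top tier is often fixed in advance. The multi-level $p$-median problem models this situation. It contains both the $p$-median problem and the multi-level facility location problem, and it inherits a difficulty from each. From the first comes a hard limit on the number of facilities. From the second comes the fact that clients who share a top level facility may reach it along quite different paths, not all of which we can afford to open.

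### 1.1 Multi-Level $p$-Median

#### Problem Statement

We are given clients $D$ with demands $d_j>0$, facilities $F=F_1\cup\dots\cup F_k$ partitioned into levels, facility costs $f_i\ge 0$, a metric $c$ on $F\cup D$, and an integer $p\geq 1$. A *path* is a sequence $P=(i_k,\dots,i_1)$ with $i_l\in F_l$, and $i_1$ is its *root*. The service cost of client $j$ on $P$ is
$$c_{Pj}=c_{ji_k}+c_{i_ki_{k-1}}+\dots+c_{i_2i_1}.$$
A feasible solution opens a set $I\subseteq F$ with $|I\cap F_1|\le p$ and assigns each client $j$ to a path $P_j$ inside $I$. Its facility cost is $\sum_{i\in I}f_i$ and its service cost is $\sum_j d_jc_{P_jj}$. We wish to minimize their sum.

#### Previous Work

Edwards [Edw01, Theorem 31] introduced this problem and obtained a $\approx7.814$-approximation by extending the $p$-median algorithm of Charikar, Guha, Tardos and Shmoys [CGTS99]. We know of no published improvement for general $k$.

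Two special cases are much better understood. When $p=|F_1|$ we have multi-level facility location, for which Aardal, Chudak and Shmoys [ACS99] gave a $3$-approximation. Smaller constants are known for each fixed $k$ [Zha06, BR12].

When $k=1$, Charikar and Li [CL12] gave a $3.25$-approximation that allows facility costs. Without facility costs, the single-level constant has fallen to $2+\varepsilon$ [CGL+25, BGH+26a], then below $2$ [BGH+26b], and a recent preprint [Ope26] gives $1+2/e+\varepsilon$. No constant below $1+2/e$ is possible under standard complexity assumptions [JMS02].

Single-level algorithms can be applied to multi-level instances through a path reduction, in the manner of Edwards [Edw01] and of Ageev, Ye and Zhang [AYZ04]. Section 2.2 shows how to do so for our problem. The reduction triples the service cost, so even a best possible single-level algorithm, extended to handle facility costs, would give a guarantee no better than $3(1+2/e)>5.2$ in this way.

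### 1.2 Results and Techniques

We give a deterministic polynomial-time $3.3$-approximation algorithm for the metric uncapacitated multi-level $p$-median problem (Theorem 11). The limit $p$ is met exactly, and the guarantee does not depend on $k$. The result does not improve on the two special cases above. The exponent in the running time is a very large constant.

Our algorithm lets clients share the path of a nearby client, as in [ACS99]. The main question is whose paths to open. Suppose clients $j$ and $m$ are fractionally served by a common root, and that their paths have lengths $u$ and $v$. If we open the path of $m$, then $j$ pays at most $u+2v$. If we open the path of $j$, then $m$ pays at most $v+2u$. These bounds add up to $3(u+v)$. So if a client is selected in proportion to its demand, the losses of one client are offset by the gains of the other. Lemma 6 makes this precise, including the harder case in which a client has already lost part of its fractional assignment.

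Several of our tools come from earlier work.

- Opening one facility from the fractional neighborhood of a client is the rounding step of Chudak and Shmoys [CS03].
- The per-client potential (3.2), and the rule for discarding distant facilities from it, are those of Byrka et al. [BGH+26a, BGH+26b]. Their algorithms pivot on facilities and analyze each client separately.
- Biasing the rounding so that an exponential function of the number of surplus facilities stays bounded also appears in [BGH+26b].
- Charging a random pivot by a symmetric local inequality is in the spirit of Ailon, Charikar and Newman [ACN08].
- Step 3 adapts the procedure of Li and Svensson [LS16] for removing a constant number of surplus facilities.

Our contribution is the rule for pivoting on clients, the pair inequality that justifies it, and their use in the multi-level setting. All proofs are given in full.

## 2 A Reduction to Sites and Hubs

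Throughout we set
$$\rho=3.297,\qquad \varepsilon=10^{-4}.$$
We fix an arbitrary feasible solution for comparison, with open set $I^*$, facility cost $z_F^*$ and service cost $z_C^*$. We write $x^+=\max\{x,0\}$.

### 2.1 Sites

We first round the facility costs, as is standard for constrained shortest paths [Has92]. The algorithm guesses the largest cost $f_{\max}$ of a facility of $I^*$ and discards all more expensive facilities. It tries each of the at most $|F|$ values that leave every level nonempty, and keeps the best solution found. The analysis concerns the correct guess.

Let $\phi=\varepsilon f_{\max}/|F|$, and round each facility cost down to a multiple of $\phi$. If $f_{\max}=0$, no rounding is needed. The true cost of any set of remaining facilities exceeds its rounded cost by at most $\varepsilon f_{\max}\le\varepsilon z_F^*$.

**Definition 1.** A *site* is a pair $s=(i,B)$, where $i\in F_1$ and $B\le kf_{\max}$ is a multiple of $\phi$ such that some path with root $i$ has rounded facility cost at most $B$. The cost of the site is $f_s=B$. For a client $j$, let $P(j,s)$ minimize $c_{Pj}$ over the paths with root $i$ and rounded facility cost at most $B$, and let $c_{sj}$ be this minimum.

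The set $\mathcal S$ of sites has polynomial size. Each $P(j,s)$ is found by a shortest path computation on the pairs (facility, rounded cost accumulated so far).

**Lemma 1.** *Let $s$ be a site and let $j,m$ be clients. Then $c_{jm}\le c_{sj}+c_{sm}$. Moreover, the service cost of $j$ on $P(m,s)$ is at most $c_{jm}+c_{sm}$, and so $c_{sj}\le c_{jm}+c_{sm}$.*

*Proof.* The paths $P(j,s)$ and $P(m,s)$ have the same root, so the first claim follows from the triangle inequality. The second follows from the triangle inequality applied to $j$, $m$ and the first facility of $P(m,s)$. □

**Lemma 2.** *There is a set $S^*$ of at most $p$ sites with $\sum_{s\in S^*}f_s\le z_F^*$ and $\sum_j d_j\min_{s\in S^*}c_{sj}\le z_C^*$.*

*Proof.* For each facility of $I^*\setminus F_1$, fix a successor on a shortest route through the levels to $F_1$ inside $I^*$. Send each client to its best facility of $I^*\cap F_k$, and from there along the successors. No service cost increases, and paths with different roots are now disjoint. This is the branching property of [Edw01].

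For each root $i$ in use, let $B_i$ be the largest rounded cost of a used path with root $i$, and put $(i,B_i)$ in $S^*$. Disjointness gives the first bound. Each client's path is admissible for the site of its root, which gives the second. □

We will measure our solution against
$$K=2\sum_{s\in S^*}f_s+\rho\sum_{j\in D} d_j\min_{s\in S^*}c_{sj}\ \le\ 2z_F^*+\rho z_C^*. \tag{2.1}$$

### 2.2 Hubs

Paying $f_s$ buys only one path to the site $s$. We must therefore record which paths have been bought.

**Definition 2.** A *hub* is a pair $(m,s)$ of a client and a site. For a nonempty set $H$ of hubs, let
$$R_j(H)=\min_{(m,s)\in H}(c_{jm}+c_{sm}),\qquad \operatorname{cost}(H)=\sum_{(m,s)\in H}f_s+\sum_{j\in D} d_jR_j(H).$$
Let $\nu(s)$ be a client that minimizes $c_{sj}$. We call $(\nu(s),s)$ the *primary hub* of $s$. A nonempty hub set is *proper* if it contains the primary hub of every site that it uses.

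**Lemma 3.** *A nonempty hub set $H$ that uses at most $p$ sites yields a feasible solution of cost at most $\operatorname{cost}(H)+\varepsilon z_F^*$.*

*Proof.* Open $P(m,s)$ for each $(m,s)\in H$. At most $p$ roots are opened, and the rounded facility cost is at most $\sum_{(m,s)\in H}f_s$. By Lemma 1, client $j$ has an open path of service cost at most $R_j(H)$. □

Extend the metric on $D$ to $D\cup\mathcal S$ by attaching each site $s$ to $\nu(s)$ with an edge of length $c_{s\nu(s)}$. Call the resulting metric $\Delta$. Then $\Delta(j,s)$ is the length of the route of $j$ through the primary hub of $s$. By Lemma 1,
$$\Delta(j,s)=c_{j\nu(s)}+c_{s\nu(s)}\le c_{sj}+2c_{s\nu(s)}\le 3c_{sj}. \tag{2.2}$$

Together with Lemmas 2 and 3, this turns a $\gamma$-approximation for single-level $p$-median with facility costs into a $(3\gamma+\varepsilon)$-approximation for our problem. This is the path reduction mentioned in Section 1.1. To do better, we will round directly to hubs.

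#### Linear Programming Formulation

We use the single-level relaxation on the sites, with the objective weighted as in (2.1).
$$
\begin{aligned}
(\mathrm{LP_S})\qquad \min\quad & 2\sum_{s}f_sy_s+\rho\sum_{s}\sum_{j}d_jc_{sj}x_{sj}\\
\text{s.t.}\quad & \sum_s x_{sj}=1, &&\text{for each } j\in D,\\
& 0\le x_{sj}\le y_s, &&\text{for each } s\in\mathcal S,\ j\in D,\\
& \sum_s y_s\le p.
\end{aligned}
$$
Its optimal value $z$ satisfies $z\le K$.

## 3 A 3.3-Approximation Algorithm

There are four steps.

1. **Solve $(\mathrm{LP_S})$.** Each client receives a list of sites of total mass one.
2. **Pivot on clients.** We round the lists to a hub set of cost about $z$ that uses $p+O(1)$ sites.
3. **Remove surplus sites.** We reduce the number of sites to $p$.
4. **Open facilities.** We open the paths of the chosen hubs.

### Step 1. Solve $(\mathrm{LP_S})$

Let $(x,y)$ be optimal. For a site $s$, let $0=t_0<t_1<\dots<t_q$ list zero and the distinct positive values of $x_{sj}$. Replace $s$ by $q$ copies with masses $t_1-t_0,\dots,t_q-t_{q-1}$. A client with $x_{sj}=t_l$ places the first $l$ copies in its *list* $A_j$.

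In Steps 1 and 2 the word site refers to these copies, $y_s$ denotes the mass of a copy, and $y(A)=\sum_{s\in A}y_s$. A hub at a copy is a hub at the original site. We have $y(A_j)=1$ for every client, the total mass is at most $p$, and
$$2\sum_sf_sy_s+\rho\sum_jd_j\sum_{s\in A_j}y_sc_{sj}\le z. \tag{3.1}$$

Suppose that $z=0$. Choose a maximal set of clients with pairwise disjoint lists, and take the primary hub of one site from each of these lists. This uses at most $p$ sites. Every list meets a chosen list, so by (3.1) and Lemma 1 the cost is zero, and we may go to Step 4. From now on we assume $z>0$.

### Step 2. Pivot on Clients

We maintain a hub set $H$, the lists $A_j$, client weights $w_j$, and a counter $Q$. Initially $H=\emptyset$, $w_j=d_j$ and $Q=\varepsilon z$. We write
$$a_j=y(A_j),\qquad R_j=R_j(H),\qquad \theta=\varepsilon/98.$$
While $H$ is empty, we set $R_j=4\max_{s,m}c_{sm}$. By Lemma 1, this is at least the length of any route through a hub, so $R_j$ never increases.

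A *move* consists of a client $m$ with a nonempty list, called the *pivot*, and an *outcome* $o$. The outcome is a site of $A_m$ or, provided that $a_m<1$, the empty outcome $\bot$.

**Algorithm 3.1** Move$(m,o)$

1. $A\leftarrow A_m$; $a\leftarrow a_m$.
2. If $o$ is a site, then $H\leftarrow H\cup\{(m,o),(\nu(o),o)\}$ and $Q\leftarrow(1+\theta(1-a))\,Q$.
3. If $o=\bot$, then $Q\leftarrow\bigl(1-\frac{\theta a}{1+\theta}\bigr)Q$.
4. For each client $j$, set $w_j\leftarrow(1-\varepsilon\, y(A_j\cap A))\,w_j$ and then $A_j\leftarrow\{s\in A_j\setminus A:\rho c_{sj}\le R_j(H)\}$.

The potential of client $j$ is
$$\Phi_j=\rho\sum_{s\in A_j}y_sc_{sj}+(1-a_j)R_j. \tag{3.2}$$
With $U=\bigcup_jA_j$, the total potential is
$$\Psi=\sum_{(m,s)\in H}f_s+2\sum_{s\in U}y_sf_s+\sum_{j\in D}w_j\Phi_j+Q.$$

**Algorithm 3.2** RoundLists

1. While some list is nonempty, perform a move that minimizes the resulting value of $\Psi$.
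2. Return $H$.

At all times we have
$$\rho c_{sj}\le R_j\ \text{ for } s\in A_j,\qquad\text{and}\qquad R_j\le c_{jm}+R_m\ \text{ for } j,m\in D. \tag{3.3}$$

We will show that some move does not increase $\Psi$. Fix the current state, and define the *rate* of client $m$ by
$$h_m=1+48a_m.$$
Let $G(j,m)$ be the expected decrease of $\Phi_j$ when $m$ is the pivot, each outcome $s\in A_m$ has probability $y_s$, and $\bot$ has probability $1-a_m$. If $A_m$ is empty, let $G(j,m)=0$.

After a move with pivot $m$, the new values $R_j'$ and $\Phi_j'$ satisfy
$$\Phi_j'=\sum_{s\in A_j\setminus A_m}y_s\min\{\rho c_{sj},R_j'\}+\bigl(1-y(A_j\setminus A_m)\bigr)R_j'. \tag{3.4}$$
In particular, $G(j,m)\ge0$ when the two lists are disjoint.

For two clients $j,m$, possibly equal, whose lists meet, we use the notation
$$\delta=y(A_j\cap A_m),\qquad \alpha=a_j-\delta,\qquad \beta=a_m-\delta.$$
Let $u$ and $u'$ be the $y$-weighted averages of $c_{sj}$ over $A_j\cap A_m$ and over $A_j\setminus A_m$. Let $v$ and $v'$ be the $y$-weighted averages of $c_{sm}$ over $A_j\cap A_m$ and over $A_m\setminus A_j$. An average over the empty set is zero. Finally, let
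$$\ell=u+2\min\{u,v\},\qquad \ell'=v+2\min\{u,v\}.$$
Averaging Lemma 1 and (3.3) over $A_j\cap A_m$ gives
$$c_{jm}\le u+v,\qquad R_j\le u+v+R_m,\qquad R_m\ge\rho v. \tag{3.5}$$

**Lemma 4.** *If the lists of $j$ and $m$ meet, then*
$$\frac{G(j,m)}{\delta}\ \ge\ \rho u-\alpha R_j-(1-\alpha)\ell+\alpha(\rho u'-\ell)^++\beta\,(R_j-u-v-v')^+ .$$
*Moreover, the move $(m,\bot)$, when available, decreases $\Phi_j$ by exactly $\delta(\rho u-R_j)$.*

*Proof.* We have $\Phi_j=\delta\rho u+\alpha\rho u'+(1-\alpha-\delta)R_j$. The outcome $\bot$ leaves $R_j$ unchanged, so the last claim follows from (3.3) and (3.4).

Suppose an outcome gives $j$ a route of length at most $\lambda$. By (3.4),
$$\Phi_j'\le\alpha\min\{\rho u',\lambda\}+(1-\alpha)\min\{R_j,\lambda\}.$$
Hence $\Phi_j$ decreases by at least $\delta(\rho u-R_j)+g(\lambda)$, where
$$g(\lambda)=\alpha(\rho u'-\lambda)^++(1-\alpha)(R_j-\lambda)^+ .$$
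The function $g$ is convex and nonincreasing.

If the outcome is $s\in A_j\cap A_m$, we route $j$ through the primary hub of $s$. By (2.2) we may take $\lambda=c_{sj}+2\min\{c_{sj},c_{sm}\}$, whose average is at most $\ell$. If the outcome is $s\in A_m\setminus A_j$, we route $j$ through $(m,s)$. By (3.5) we may take $\lambda=u+v+c_{sm}$, whose average is $u+v+v'$. Jensen's inequality gives
$$G(j,m)\ge\delta(\rho u-R_j)+\delta\, g(\ell)+\beta\, g(u+v+v').$$
Now use
$$g(\ell)\ge\alpha(\rho u'-\ell)^++(1-\alpha)(R_j-\ell)$$
and, since $1-\alpha\ge\delta$,
$$g(u+v+v')\ge\delta\,(R_j-u-v-v')^+ .$$
Dividing by $\delta$ completes the proof. □

We will combine Lemma 4 with its mirror image. The next lemma supplies the multiplier needed to do so. It involves only the masses.

**Lemma 5.** *Suppose that the lists of $j$ and $m$ meet and that $a_j\ge a_m$. Define*
$$r=\frac{h_m}{h_j},\qquad \tau=a_j-a_m=\alpha-\beta,\qquad \kappa=\beta+r\tau,\qquad N=\min\Bigl\{\alpha,\ \rho r\alpha,\ \frac{\rho(\rho-1)}{\rho+1}\,r\Bigr\}.$$
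*Then*

*a. $\kappa\le N$, and*

*b. $1-\beta+r+(1+1/\rho)N\ge 7.75\,r\tau$.*

*Proof.* (a) We compare $\kappa$ with each term of the minimum. First, $r\le1$ gives $\kappa\le\alpha$.

Second, $r\ge a_m/a_j$ and $\beta a_j\le\alpha a_m$. Thus $\beta\le r\alpha$, and $\kappa\le2r\alpha\le\rho r\alpha$.

Third, $1/r=1+48\tau/(1+48a_m)$ and $\tau\le1-a_m$. Therefore
$$\frac{\kappa}{r}\le\frac{a_m}{r}+\tau\le1+\frac{48a_m(1-a_m)}{1+48a_m}\le\frac74 ,$$
where the last inequality is equivalent to $(8a_m-1)^2\ge0$. Finally, $\rho(\rho-1)/(\rho+1)>1.76$.

(b) Denote the left hand side by $X$. We may assume $\tau>0$. Since $1-r=48\tau/h_j\ge48\tau/49$, we have $r+\tau\le50/49$, that is, $1/(r+\tau)\ge0.98$. Also $1-\beta\ge1-a_m\ge\tau$.

If $N=\alpha$, then $X\ge1+r+\tau$, and
$$\frac{X}{r\tau}\ge\frac{4}{(r+\tau)^2}+\frac4{r+\tau}\ge3.84+3.92>7.75 .$$

If $N=\rho r\alpha$, then $X\ge\tau+r+(\rho+1)r\tau$, and
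$$\frac{X}{r\tau}\ge\frac{4}{r+\tau}+\rho+1>8 .$$

In the remaining case $X\ge\tau+\rho r$. Since $\sqrt\rho>1.815$, the Cauchy–Schwarz inequality gives
$$\frac{X}{r\tau}\ge\frac1r+\frac\rho\tau\ge\frac{(1+\sqrt\rho)^2}{r+\tau}\ge0.98\cdot2.815^2>7.75 .\qquad\square$$

We can now prove the pair inequality.

**Lemma 6.** *For all clients $j$ and $m$, possibly equal, $h_mG(j,m)+h_jG(m,j)\ge0$.*

*Proof.* We may assume that the lists meet and that $a_j\ge a_m$. We use the notation of Lemma 5.

In Lemma 4, replace $(R_j-u-v-v')^+$ by $R_j-u-v-v'$. The coefficient of $R_j$ becomes $-\tau$, and we apply $R_j\le u+v+R_m$. This gives
$$\frac{G(j,m)}\delta\ge\rho u-(1-\alpha)\ell-\alpha(u+v)-\beta v'-\tau R_m+\alpha(\rho u'-\ell)^+ . \tag{3.6}$$
Lemma 4 with the two clients exchanged gives
$$\frac{G(m,j)}\delta\ge\rho v-\beta R_m-(1-\beta)\ell'+\beta(\rho v'-\ell')^++\alpha(R_m-u-v-u')^+ . \tag{3.7}$$

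Add $r$ times (3.6) to (3.7). Since $0\le N\le\alpha$, $N\le\rho r\alpha$ and $r\le\rho$, we may substitute
$$
\begin{aligned}
\alpha(R_m-u-v-u')^+&\ge N(R_m-u-v-u'),\\
r\alpha(\rho u'-\ell)^+&\ge (N/\rho)(\rho u'-\ell),\\
\beta(\rho v'-\ell')^+&\ge (r\beta/\rho)(\rho v'-\ell').
\end{aligned}
$$
The terms in $u'$ and $v'$ cancel. The coefficient of $R_m$ is $N-\kappa$, which is nonnegative by Lemma 5(a), so we may replace $R_m$ by its lower bound $\rho v$. We obtain $\bigl(rG(j,m)+G(m,j)\bigr)/\delta\ge\Lambda(u,v)$, where
$$\Lambda(u,v)=r\rho u+\rho(1+N-\kappa)v-(r\alpha+N)(u+v)-\Bigl(r-r\alpha+\frac N\rho\Bigr)\ell-\Bigl(1-\beta+\frac{r\beta}\rho\Bigr)\ell' .$$

Hold the masses fixed. Then $\Lambda$ is linear on each of the cones $u\ge v\ge0$ and $v\ge u\ge0$. It suffices to check the points $(1,0)$, $(0,1)$ and $(1,1)$, at which $(\ell,\ell')$ equals $(1,0)$, $(0,1)$ and $(3,3)$ respectively.

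By the definition of $N$,
$$\Lambda(1,0)=r(\rho-1)-(1+1/\rho)N\ge0 .$$
Since $N\ge\kappa$ and $\tau+\beta/\rho\le\alpha\le1$,
$$\Lambda(0,1)=(\rho-1)(1+N-\kappa)-r(\alpha+\tau+\beta/\rho)\ge\rho-3>0 .$$
Finally,
$$
\begin{aligned}
\Lambda(1,1)&=(\rho-3)\Bigl(1+r-\kappa+\frac{r\beta}\rho+\Bigl(1+\frac1\rho\Bigr)N\Bigr)-2r\tau\\
&\ge(\rho-3)\Bigl(1-\beta+r+\Bigl(1+\frac1\rho\Bigr)N-\Bigl(1+\frac2{\rho-3}\Bigr)r\tau\Bigr).
\end{aligned}
$$
This is nonnegative by Lemma 5(b), because $1+2/0.297<7.75$. □

**Lemma 7.** *If some list is nonempty, then some move does not increase $\Psi$.*

*Proof.* Give the move $(m,s)$ the weight $w_mh_my_s$, and give the move $(m,\bot)$ the weight $w_mh_m(1+\theta)(1-a_m)$. These weights are positive for all available moves. We show that the weighted sum of the decreases of $\Psi$ is nonnegative, treating the parts of $\Psi$ in turn.

*Facility terms.* Fix $m$ and omit the factor $w_mh_m$. The weights of its outcomes then sum to at least one. Every outcome removes $A_m$ from $U$, which saves $2\sum_{s\in A_m}y_sf_s$. The outcome $s$ has weight $y_s$ and adds hubs of cost at most $2f_s$. So the weighted decrease is nonnegative.

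*The counter.* Again fix $m$ and omit $w_mh_m$. The weighted change of $Q$ is
$$\Bigl(a_m\,\theta(1-a_m)-(1+\theta)(1-a_m)\frac{\theta a_m}{1+\theta}\Bigr)Q=0 .$$

*Client terms.* Let $\delta_{jm}=y(A_j\cap A_m)$. A move with pivot $m$ decreases $w_j\Phi_j$ by
$$w_j\bigl(\varepsilon\delta_{jm}\Phi_j+(1-\varepsilon\delta_{jm})(\Phi_j-\Phi_j')\bigr).$$
The weights of the outcomes are the probabilities that define $G(j,m)$, plus an extra $\theta(1-a_m)$ on $\bot$. By Lemma 4 and (3.5), the outcome $\bot$ increases $\Phi_j$ by at most $\delta_{jm}(v+R_m)\le2\delta_{jm}R_m$. If $\delta_{jm}=0$, it leaves $\Phi_j$ unchanged. Also $(1-a_m)R_m\le\Phi_m$. Hence the weighted decrease of all the client terms is at least
$$\sum_{j,m}w_jw_mh_m\Bigl((1-\varepsilon\delta_{jm})\,G(j,m)+\varepsilon\delta_{jm}\Phi_j-2\theta\delta_{jm}\Phi_m\Bigr).$$

Since $\delta_{jm}=\delta_{mj}$, the terms involving $G$ have a nonnegative sum by Lemma 6. After exchanging $j$ and $m$ in the last term, the other terms sum to
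$$\sum_{j,m}w_jw_m\delta_{jm}\Phi_j\,(\varepsilon h_m-2\theta h_j).$$
This is nonnegative because the rates lie in $[1,49]$ and $\theta=\varepsilon/98$. □

Define the constant $M=\lceil\ln(2/\varepsilon)/\ln(1+\theta)\rceil$.

**Lemma 8.** *RoundLists runs in polynomial time. It returns a proper hub set $H$ that uses at most $p+M$ sites and has $\operatorname{cost}(H)\le(1+3\varepsilon)z$.*

*Proof.* Each move empties the list of its pivot, so there are at most $|D|$ moves. Each is chosen from polynomially many candidates, and all numbers are rationals of polynomial size. All lists have mass one at the start, so the first move adds a hub. The set $H$ is proper by construction.

By (3.1), initially $\Psi\le(1+\varepsilon)z$. By Lemma 7, this bound still holds at the end. At that time every list is empty, so $\Phi_j=R_j$. A list loses a total mass of one, so $w_j\ge(1-\varepsilon)d_j$. Therefore
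$$(1-\varepsilon)\operatorname{cost}(H)+Q\le(1+\varepsilon)z. \tag{3.8}$$
This gives the bound on the cost.

It remains to count sites. For $0\le a\le1$, Bernoulli's inequality gives
$$1+\theta(1-a)\ge(1+\theta)^{1-a},\qquad 1-\frac{\theta a}{1+\theta}\ge(1+\theta)^{-a}.$$
The lists of the pivots, each taken at the time of its move, are disjoint. Their masses therefore sum to at most $p$. If $q$ moves had a site as their outcome, it follows that $Q\ge\varepsilon z(1+\theta)^{q-p}$. By (3.8), $Q\le2z$, and so $q\le p+M$. Each of these $q$ moves adds at most one site. □

### Step 3. Remove Surplus Sites

We return to the original sites. Following Li and Svensson [LS16], we show that either the surplus sites can be deleted cheaply, or a good solution can be found by enumeration. Their argument must be adapted to facility costs and to sites with several hubs.

Let $H$ be a proper hub set whose set of sites $T$ has more than $p$ elements. Assign each client to the site of a hub that attains $R_j(H)$. For $s\in T$, let $W_s$ be the total demand assigned to $s$, and let
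$$L_s=\Delta(s,T\setminus\{s\}),\qquad C_s=\{j\in D:\Delta(j,s)\le L_s/3\}.$$
Put $t=\lceil10M/\varepsilon^2\rceil$.

**Algorithm 3.3** RemoveSurplus$(H)$

1. While $H$ uses more than $p$ sites:
   - a. Compute $T$ and the quantities $W_s$, $L_s$, $C_s$ for the current $H$.
   - b. For all $T_0\subseteq T$ and $V\subseteq\mathcal S$ with $|T\setminus T_0|\le t$, $|V|\le t$ and $1\le|T_0|+|V|\le p$, do the following. For each $s\in T_0$, let $\pi(s)$ be a site $\sigma$ with $\Delta(s,\sigma)\le\varepsilon L_s$ that minimizes $f_\sigma+\sum_{j\in C_s}d_j\Delta(j,V\cup\{\sigma\})$. Record the set of primary hubs of $V\cup\pi(T_0)$.
   - c. Delete from $H$ all hubs of a site that minimizes $W_sL_s$.
2. Record $H$, and return the cheapest recorded hub set.

Since $t$ is a constant, this takes polynomial time. Every recorded set uses at most $p$ sites, and $H$ remains proper throughout.

**Lemma 9.** *Deleting all hubs of a site $s\in T$ increases $\operatorname{cost}(H)$ by at most $W_sL_s$.*

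*Proof.* Only the clients assigned to $s$ are affected. Let $j$ be one of them. Then $c_{sj}\le R_j(H)$ by Lemma 1. Let $s'\in T\setminus\{s\}$ satisfy $\Delta(s,s')=L_s$. The primary hub of $s'$ is in $H$, and Lemma 1 gives
$$\Delta(j,s')\le c_{j\nu(s)}+c_{\nu(s)\nu(s')}+c_{s'\nu(s')}\le c_{sj}+\Delta(s,s')\le R_j(H)+L_s .\qquad\square$$

**Lemma 10.** *Suppose that $K>0$ and that, in some iteration, $\operatorname{cost}(H)\le3K$ and $W_sL_s>\varepsilon K/M$ for every $s\in T$. Then that iteration records a hub set of cost at most $K$.*

*Proof.* Call $s\in T$ *settled* if $\Delta(s,S^*)\le\varepsilon L_s$, and let $T_0$ be the set of settled sites. We first bound the number of other sites. If $j$ is assigned to an unsettled site $s$, then Lemma 1 and (2.2) give
$$\varepsilon L_s<\Delta(j,s)+\Delta(j,S^*)\le3R_j(H)+3\min_{\sigma\in S^*}c_{\sigma j}.$$
Multiply by $d_j$ and sum over all such clients. The result is
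$$\varepsilon\sum_{s\in T\setminus T_0}W_sL_s\le9K+K,$$
and hence $|T\setminus T_0|\le t$.

For $s\in T_0$, let $s^*$ be a site of $S^*$ nearest to $s$. Distinct sites $s,s'\in T$ satisfy $\Delta(s,s')\ge\max\{L_s,L_{s'}\}>0$. It follows that the sites $s^*$ are distinct and that the sets $C_s$ are disjoint. Let $V=S^*\setminus\{s^*:s\in T_0\}$. Then
$$|V|\le p-|T_0|<|T\setminus T_0|\le t,$$
so the algorithm considers the pair $(T_0,V)$. Let $S=V\cup\pi(T_0)$. The recorded hub set has cost $\sum_{\sigma\in S}f_\sigma+\sum_jd_j\Delta(j,S)$.

Consider a client $j\in C_s$ with $s\in T_0$. For any other $s'\in T_0$,
$$\Delta(j,s'^*)\ge\Delta(s,s')-\frac{L_s}3-\varepsilon L_{s'}\ge\Bigl(\frac23-\varepsilon\Bigr)L_s\ge\Bigl(\frac13+\varepsilon\Bigr)L_s\ge\Delta(j,s^*).$$
Thus $\Delta(j,S^*)=\Delta(j,V\cup\{s^*\})$. Since $s^*$ is a candidate for $\pi(s)$,
$$f_{\pi(s)}+\sum_{j\in C_s}d_j\Delta(j,S)\le f_{s^*}+\sum_{j\in C_s}d_j\Delta(j,S^*). \tag{3.9}$$

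Now consider a client $j$ that lies in no $C_s$ with $s\in T_0$. If its nearest site of $S^*$ is in $V$, then $\Delta(j,S)\le\Delta(j,S^*)$. Otherwise that site is some $s^*$, with $\Delta(j,s^*)\ge(1/3-\varepsilon)L_s$. In this case
$$\Delta(j,S)\le\Delta(j,s^*)+2\varepsilon L_s\le\frac{1+3\varepsilon}{1-3\varepsilon}\,\Delta(j,S^*). \tag{3.10}$$

Summing (3.9) and (3.10) and applying (2.2), we see that the recorded set has cost at most
$$\sum_{\sigma\in S^*}f_\sigma+3\cdot\frac{1+3\varepsilon}{1-3\varepsilon}\sum_jd_j\min_{\sigma\in S^*}c_{\sigma j}\le K.\qquad\square$$

### Step 4. Open Facilities

We convert the resulting hub set into a feasible solution by Lemma 3, and return the cheapest solution over all guesses of $f_{\max}$.

**Theorem 11.** *There is a deterministic polynomial-time $3.3$-approximation algorithm for the metric uncapacitated $k$-level $p$-median problem, where $k$ and $p$ are part of the input. For every feasible solution with facility cost $z_F^*$ and service cost $z_C^*$, the solution returned has cost at most*
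$$2.001\,z_F^*+3.3\,z_C^* .$$

*Proof.* Each step takes polynomial time. Consider the correct guess of $f_{\max}$. We claim that the hub set passed to Step 4 has cost at most $(1+4\varepsilon)K$. If $z=0$, this was shown in Step 1.

Otherwise $K\ge z>0$. By Lemma 8, Step 3 begins with at most $p+M$ sites and with cost at most $(1+3\varepsilon)K$. If every deleted site has $W_sL_s\le\varepsilon K/M$, then Lemma 9 shows that the final $H$ has cost at most $(1+4\varepsilon)K$.

If not, consider the first iteration in which $\min_sW_sL_s>\varepsilon K/M$. By Lemma 9, the cost of $H$ at that time is at most $(1+4\varepsilon)K\le3K$. Lemma 10 then provides a recorded set of cost at most $K$. This proves the claim.

By Lemma 3 and (2.1), the solution returned is feasible and has cost at most
$$(1+4\varepsilon)(2z_F^*+\rho z_C^*)+\varepsilon z_F^*\le2.001\,z_F^*+3.3\,z_C^* .\qquad\square$$

## 4 Concluding Remarks

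Theorem 11 brings the guarantee for multi-level $p$-median to within ten percent of the factor $3$ known for multi-level facility location with arbitrarily many levels. If some optimal solution has $z_F^*\ge0.31\,z_C^*$, the theorem already gives a factor of at most $3$.

We have not reached $3$ in general. In the proof of Lemma 6, the term $-2r\tau$ in $\Lambda(1,1)$ is what forces $\rho$ above $3$. It arises when a pivot with a small list has the empty outcome, and a neighbor with a larger list must follow the pivot's existing route. Our rounding opens only two hubs at each site, while a factor of $3$ would pay for three. It remains open whether a third hub can remove this loss.
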